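# An iterated-logarithm barrier for query-efficient streaming maximization of approximately non-k-submodular functions with matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many selection problems give one of $k$ labels to each chosen element and obey diminishing returns only approximately. For an ε-approximately α-weakly diminishing return (ε-A-α-WDR) function and a matroid of rank $B$, the greedy algorithm has ratio $\lambda/(1+\lambda)$, where $\lambda=\alpha(1-\epsilon)/(1+\epsilon)$. It scans the $n$ elements $B$ times. This paper determines how far the number of scans can be reduced when $\lambda$ is small.

We consider randomized $p$-pass algorithms that store $\mathrm{poly}(B,\log n)$ elements, query only stored elements, and make polynomially many queries. Let $L_p$ be the $p$-fold iterated logarithm of $1/\lambda$. Whenever $L_p$ exceeds an absolute constant, the best ratio is $\Theta(\lambda/L_p)$ for every $k\ge1$. For partition matroids with unit capacities it is $(1+o(1))\lambda/L_p$ as $L_p\to\infty$. Hence a ratio of order $\lambda$ takes $\ln^*(1/\lambda)-O(1)$ passes. The loss requires both resource limits: if either storage or queries are unlimited, one pass gives ratio $\Omega(\lambda)$.

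## 0 Introduction

Set functions of $k$ arguments describe decisions in which each selected element also receives a type. Examples are placing several kinds of sensors and seeding several topics in a social network. Interactions and measurement errors can spoil the diminishing returns of such functions. Ref. [1] models these two effects by a diminishing-return (DR) ratio $\alpha$ and an error $\epsilon$, and analyses the greedy algorithm under a matroid constraint.

That algorithm reads the whole ground set for every element it selects, and Ref. [1] proposes streaming as a direction for further work. For submodular functions, a single pass costs only a constant factor. We show that for ε-A-α-WDR functions, with small storage and polynomially many queries, no fixed number of passes preserves a constant fraction of the greedy guarantee as $\lambda\to0$. We also determine the order of the loss.

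## 1 Related work

For monotone $k$-submodular functions, Ward and Živný [2] proved a greedy ratio of $1/2$, and Sakaue [3] extended it to matroid constraints. Horel and Singer [4] studied approximately submodular functions. Zheng et al [5] introduced approximately diminishing returns for $k$ labels, and Matsuoka and Ohsaka [6] treated weakly $k$-submodular functions. Theorem 2 of Ref. [1] combines the last two relaxations and gives the ratio
$$\frac{(1-\epsilon)\alpha}{1+\epsilon+\alpha-\epsilon\alpha}=\frac{\lambda}{1+\lambda}.$$

For monotone submodular functions and a matroid, Chakrabarti and Kale [7] and Chekuri et al [8] obtained ratio $1/4$ in one pass. Feldman et al [9] obtained $0.3178$ in one pass and approached $1-1/e$ in constantly many. The optimal one-pass ratio was determined in Ref. [10]. Huang et al [11] proved lower bounds in the element-store model used here. Their bounds hold for any number of queries.

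Nguyen and Thai [12] studied noisy $k$-submodular streams under a size constraint. Elenberg et al [13] ruled out a constant one-pass ratio in worst-case order when only the submodularity ratio is bounded. That assumption is weaker than a bounded DR ratio. For the DR ratio, we know of no earlier streaming lower bound that forces the approximation ratio to be $o(\lambda)$.

In this paper, Theorem 1 gives such a bound for algorithms with limited storage and queries. Theorem 2 matches it within an absolute constant on all matroids. Theorem 3 matches its leading constant on partition matroids with unit capacities. Theorem 4 shows that the bound fails if queries are unlimited.

Several ingredients come from earlier work:

- Hiding good elements among indistinguishable decoys follows Refs. [4, 11].
- Values with tail $1/y$ and randomly shifted geometric thresholds appear in the buyback problem [14].
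- The level sets, residue classes and activation probabilities of Section 4 are adapted from Ref. [9].
- The relabelling argument in Lemma 4 is that of Refs. [2, 3], and the guessing of the largest singleton value is from Ref. [15].

The main new ingredient is an instance in which decoys can be exposed only with information from later in the stream, nested once for each pass.

Section 2 fixes the model. Section 3 proves the lower bound, Section 4 gives the algorithms, and Section 5 concludes.

## 2 Preliminaries

Let $G$ be a ground set of $n$ elements. A vector $w\in(k+1)^G$ gives a label in $[k]$ to each element of its support $\mathrm{supp}(w)$. We write $w\preceq v$ if $v$ extends $w$. The gain from adding $u\notin\mathrm{supp}(w)$ with label $i$ is $\Delta_{u,i}H(w)$. All functions vanish at the empty vector.

A vector is feasible if its support is independent in a given matroid of rank $B$. We denote an optimal feasible vector by $o$ and put $\mathrm{OPT}=H(o)$. In a *unit partition matroid*, $G$ is split into $B$ parts, and a set is independent if it has at most one element from each part.

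**Definition 1: ε-A-α-WDR property [1].** Let $0\le\epsilon<1$ and $0<\alpha\le1$. A function $H$ is ε-A-α-WDR if there is a monotone $h$ such that, for all $w\preceq v$, $u\notin\mathrm{supp}(v)$ and $i\in[k]$,
$$\Delta_{u,i}h(w)\ge\alpha\,\Delta_{u,i}h(v),\qquad (1-\epsilon)\Delta_{u,i}h(w)\le\Delta_{u,i}H(w)\le(1+\epsilon)\Delta_{u,i}h(w).$$

Put $\lambda=\alpha(1-\epsilon)/(1+\epsilon)$, $L_0=1/\lambda$ and $L_t=\ln L_{t-1}$. Let $\ln^*(1/\lambda)$ be the largest $p$ with $L_p\ge1$. We often use $L_{t-1}=e^{L_t}\ge2L_t$.

**Definition 2: streaming algorithm (after Ref. [11]).** A $p$-pass algorithm reads $G$ in a fixed order $p$ times and keeps a buffer of elements that it has read. It may query $H$ at any vector, feasible or not, supported on the buffer and the current element. It outputs a feasible vector supported on the buffer. Its other memory and its computation are unrestricted.

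The algorithm has ratio $\rho$ if its expected value is always at least $\rho\,\mathrm{OPT}$. It is *efficient* if, for fixed $\lambda$ and $p$, its buffer has size $\mathrm{poly}(B,\log n)$ and it makes $\mathrm{poly}(n,k)$ queries.

**Lemma 1:** (a) Every ε-A-α-WDR function is monotone and satisfies
$$\Delta_{u,i}H(v)\le\Delta_{u,i}H(w)/\lambda\qquad(w\preceq v).\tag{1}$$
(b) Let $\lambda<1$. If there are numbers $d_u>0$ with $d_u\le\Delta_{u,i}H(w)\le d_u/\lambda$ for all $u,i,w$, then $H$ is ε-A-α-WDR.

*Proof.* Part (a) follows by chaining the inequalities of Definition 1. For (b), since $\lambda\le\alpha\le1$, some $s\in[0,1]$ satisfies $1-s+s/\lambda=1/\alpha$. Put
$$h(w)=\frac{(1-s)\sum_{u\in\mathrm{supp}(w)}d_u+sH(w)}{1-\epsilon}.$$
If a marginal gain of $H$ is $xd_u$, with $1\le x\le1/\lambda$, then that of $h$ is $(1-s+sx)d_u/(1-\epsilon)$. This varies by a factor of at most $1/\alpha$. The quotient of the two gains is nondecreasing in $x$, and runs from $1-\epsilon$ to $(1-\epsilon)\alpha/\lambda=1+\epsilon$. ∎

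## 3 Hard instance and analysis

### 3.1 Hard instance

We first describe the idea for one pass. Each part of a partition matroid survives until time $j\le Q$ with probability $1/j$. While it survives, it receives many elements of apparent value $j$. The last values of the parts add up to about $B\ln Q$.

Almost all of these elements are decoys, and a feasible set of decoys is worth only about $B$. A decoy is exposed only by a query biased towards parts that will die early. By the time such a query can be found, the few genuine elements have left the buffer. For $p$ passes we nest this construction $p$ times.

**Parameters.** Fix $0<\eta\le1/4$, and suppose that $L_p$ is sufficiently large in terms of $\eta$ alone. For $t\in[p]$ put
$$Q_t=\lfloor L_{t-1}^{1-\eta}\rfloor,\quad \mu_t=\sum_{y=1}^{Q_t}\frac1y,\quad Q=\prod_{t=1}^pQ_t,\quad \theta=\frac{(p+1)Q\lambda}{1-\lambda},\quad T=\frac{\eta B}{pQ^2}.$$
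Then
$$\mu_t\ge(1-\eta)L_t,\qquad Q_{t+1}\le\eta\mu_t\ \ (t<p),\qquad\theta\le\eta.\tag{2}$$
The first inequality follows from $\mu_t\ge\ln(Q_t+1)$, and the second from $Q_{t+1}\le L_t^{1-\eta}$. For the third, $L_{t+1}\le\sqrt{L_t}$ gives $L_1\cdots L_{p-1}\le L_1^2$. Also $p+1\le L_1$. Thus $\theta\le2L_1^3e^{-\eta L_1}\le\eta$.

**Ground set.** The elements are the triples
$$(b,z,x)\in[B]\times([Q_1]\times\dots\times[Q_p])\times[K]^p .$$
The coordinate $b$ names the part in a unit partition matroid. The $K^p$ elements sharing $(z,b)$ form a *block*. Blocks arrive in lexicographic order of $(z,b)$. All of this is known to the algorithm.

**Hidden data.** Choose $\sigma\in[K]^p$ uniformly. Independently for every $t$ and $b$, choose $Z_t(b)\in[Q_t]$ with $\Pr[Z_t(b)\ge y]=1/y$ for $y\in[Q_t]$. Its mean is $\mu_t$. Write $Z(b)=(Z_1(b),\dots,Z_p(b))$. The genuine elements form the independent set
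$$O=\{(b,Z(b),\sigma):b\in[B]\}.$$
Put $r(b,z,x)=z_1\cdots z_p$ on $O$ and $r=0$ elsewhere, and extend $r$ additively to sets.

**Nodes.** A *node of length* $t\in[p]$ is a sequence $\nu=(\pi,j)$, where $\pi\in[Q_1]\times\dots\times[Q_{t-1}]$ and $j\in[Q_t]$. There are at most $pQ$ nodes. Define
$$W_\pi=\pi_1\cdots\pi_{t-1}\,Q_{t+1}\cdots Q_p,\qquad P_\pi(y)=\{b:(Z_1(b),\dots,Z_{t-1}(b))=\pi,\ Z_t(b)\ge y\}.$$
Note that $W_\pi Q_t\le Q$.

An element $(b,z,x)$ is *counted at* $\nu$ if $z$ begins with $\nu$, $b\in P_\pi(j)$, and $x_s=\sigma_s$ for all $s<t$. For $S\subseteq G$, let $S_\nu$ be the set of its elements counted at $\nu$, and let $X_\nu\subseteq[B]$ be the set of parts that $S_\nu$ meets.

**The function.** Starting from the nodes of length $p$, define
$$C_\nu(S)=\begin{cases}r(S_\nu),&t=p,\\ \sum_{y\in[Q_{t+1}]}F_{(\nu,y)}(S),&t<p,\end{cases}$$
$$F_\nu(S)=W_\pi j\,(|S_\nu|-|X_\nu|)+\min\Big\{W_\pi j\,|X_\nu|,\ \ C_\nu(S)+W_\pi\min_{j<y\le Q_t}\big(y\,|X_\nu\cap P_\pi(y)|+(y-j)T\big)\Big\}.\tag{3}$$
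An empty minimum is $+\infty$. Let $F$ be the sum of $F_\nu$ over the nodes of length one, and put
$$f(S)=\theta|S|+\max\{F(S),\ (r(S)-Q)/\lambda\},\qquad H(w)=f(\mathrm{supp}(w)).$$
Clearly $f(\varnothing)=0$.

### 3.2 Analysis

**Lemma 2:** The function $H$ is ε-A-α-WDR.

*Proof.* An element counted at a node is also counted at its prefixes. So $F_\nu$ and $C_\nu$ depend only on $S_\nu$. Add to $S$ a new element $u$ counted at $\nu$, and write $\Delta$ for the resulting increments. By induction from length $p$ we have $\Delta C_\nu\ge0$.

If the part of $u$ is already in $X_\nu$, the first summand of (3) rises by $W_\pi j\le Q$, and the minimum rises by between $0$ and $\Delta C_\nu$.

Otherwise the first summand is unchanged. The first argument of the minimum rises by $W_\pi j$. The second, if finite, rises by between $\Delta C_\nu$ and $\Delta C_\nu+Q$. In both cases,
$$\min\{W_\pi j,\Delta C_\nu\}\le\Delta F_\nu\le\Delta C_\nu+Q.$$

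An element is counted at no more than one node of each length. An element $u\in O$ is counted at one node of every length, and there $W_\pi j\ge r(u)$. Hence $r(u)\le\Delta F\le(p+1)Q$ for every $u$. It follows that
$$\theta+r(u)\le\Delta f\le\theta+(p+1)Q+r(u)/\lambda=(\theta+r(u))/\lambda.$$
Lemma 1(b) applies. ∎

**Lemma 3:** Let $\mu=\mu_1\cdots\mu_{p-1}\ge1$. The expected maximum of $f$ over independent sets disjoint from $O$ is at most $B\big(2\eta+\mu/(1-\eta)\big)$.

*Proof.* For such a set $S$ we have $r(S)=0$ and $|S_\nu|=|X_\nu|$. In (3), take $y=Q_t$ if $j<Q_t$, and take the first argument if $j=Q_t$. This gives
$$F_\nu(S)\le C_\nu(S)+W_\pi Q_t\,|X_\nu\cap P_\pi(Q_t)|+QT.$$
Each part lies in $X_\nu$ for at most one node of each length. Summing over all nodes, we obtain
$$f(S)\le\theta B+pQ^2T+\sum_{b=1}^B\sum_{t=1}^p\mathbf 1[Z_t(b)=Q_t]\;Z_1(b)\cdots Z_{t-1}(b)\;Q_t\cdots Q_p .$$
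The right side does not depend on $S$. The term $(b,t)$ has mean $\mu_1\cdots\mu_{t-1}Q_{t+1}\cdots Q_p$, which is at most $\eta^{p-t}\mu$ by (2). ∎

**Theorem 1:** For every $\eta>0$ there is $C(\eta)$ such that the following holds for all $\epsilon,\alpha$ and $p\ge1$ with $L_p\ge C(\eta)$. There are an integer $Q$ and a number $\delta>0$, depending only on $\lambda,p,\eta$, with this property. Let $k,K\ge1$ and $B\ge1/\delta$. On a unit partition matroid of rank $B$ with $n=QBK^p$ elements, every randomized $p$-pass algorithm with buffer size at most $\delta K/B$ and at most $e^{\delta B}$ queries has ratio at most
$$(1+\eta)\,\lambda/L_p$$
for ε-A-α-WDR functions. In particular, this bound holds for every efficient $p$-pass algorithm.

*Proof.* It suffices to prove the bound with $1+O(\eta)$ for $\eta\le1/4$. We use the random instance above and fix the coins of the algorithm. We first run it against a simplified oracle. We then show that the true oracle gives the same answers with high probability. Queries made between blocks, or after the last pass, are attributed to the block just read.

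*The simplified oracle.* Suppose that, in pass $t$, the coordinate $z$ of the current block begins with the node $\nu^*=(\pi^*,j^*)$ of length $t$. The *revealed data* are:

- $\sigma_1,\dots,\sigma_{t-1}$;
- all $Z_s(b)$ with $s<t$;
- the sets $P_\pi(y)$ for all nodes $(\pi,y)$ of length $t$ with $(\pi,y)\le\nu^*$ lexicographically.

These data only grow with time. The simplified oracle returns $\theta|S|+F(S)$, with two changes at the nodes of length $t$. For $\nu>\nu^*$ it sets $F_\nu=0$. For $\nu=(\pi,j)\le\nu^*$ it sets $C_\nu=0$, and keeps in (3) only those $y$ with $(\pi,y)\le\nu^*$.

These answers depend only on the revealed data. Hence so does the simplified run up to that moment.

*Two unlikely events in the simplified run.* Let $E_1$ be the event that, for some $t$, the buffer contains an element with $x_t=\sigma_t$ at the end of some block of pass $t$. The run up to the end of pass $t$ is independent of $\sigma_t$. There are $pQB$ block ends, so
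$$\Pr[E_1]\le pQB\cdot\frac{\delta K/B}{K}=pQ\delta .$$

Let $E_2$ be the event that some query, made at a current node $(\pi^*,j^*)$, satisfies
$$y\,|X_{(\pi^*,j)}\cap P_{\pi^*}(y)|+T<j^*\,|X_{(\pi^*,j)}\cap P_{\pi^*}(j^*)|$$
for some $j\le j^*<y$. Given the revealed data, $X_{(\pi^*,j)}$ is fixed. Each part of $P_{\pi^*}(j^*)$ then lies in $P_{\pi^*}(y)$ independently with probability $j^*/y$. Apply Hoeffding's inequality and take a union bound over current nodes, queries and pairs $(j,y)$:
$$\Pr[E_2]\le pQ^3e^{\delta B}\exp\Big(-\frac{2T^2}{Q^2B}\Big)=pQ^3\exp\Big(\delta B-\frac{2\eta^2B}{p^2Q^6}\Big).$$
Both bounds tend to zero as $\delta\to0$, uniformly in $B\ge1/\delta$.

*The oracles agree.* Assume that neither event occurs. Consider a query of the simplified run in pass $t$, with support $S$.

An element of $S$ outside the current block was in the buffer when the previous block ended. So it has $x_t\ne\sigma_t$, or $x_{t-1}\ne\sigma_{t-1}$ if the current block is the first of its pass. It is therefore not in $O$, and it is not counted at any node longer than $t$.

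A block contains at most one element of $O$. Thus $r(S)\le Q$ and $f(S)=\theta|S|+F(S)$. It remains to compare the two values of $F_\nu$ at the nodes $\nu=(\pi,j)$ of length $t$.

Case 1: $\nu>\nu^*$. Elements whose $z$ begins with $\nu$ have not arrived in this pass. Any such element of $S$ has been stored since pass $t-1$, so it has $x_{t-1}\ne\sigma_{t-1}$. Hence $S_\nu=\varnothing$ and $F_\nu=0$.

Case 2: $\nu<\nu^*$. Here $C_\nu(S)=0$ by the observation above. If $\pi\ne\pi^*$, no value of $y$ was omitted. If $\pi=\pi^*$, the failure of $E_2$ shows that every omitted term $y>j^*$ is at least the retained term $y=j^*$.

Case 3: $\nu=\nu^*$. We have $X_\nu\subseteq P_{\pi^*}(j^*)$ and $C_\nu\ge0$. The failure of $E_2$ shows that the first argument attains the minimum in (3). The simplified oracle uses this same argument.

By induction over the queries, the true and simplified runs coincide. Since $E_1$ fails, the output avoids $O$.

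*The ratio.* By the proof of Lemma 2, every feasible value is at most $B(\theta+Q)/\lambda$. Choose $\delta$ so small that $E_1\cup E_2$ contributes at most $\eta B$ to the expected output, and that $Q\le\eta B$. By Lemma 3, the expected output is at most $B\big(3\eta+\mu/(1-\eta)\big)$. This remains true after averaging over the coins. On the other hand,
$$\mathbb E[\mathrm{OPT}]\ge\frac{\mathbb E[r(O)]-Q}{\lambda}\ge\frac{B(\mu\mu_p-\eta)}{\lambda}.$$
By (2), the quotient is at most $(1+O(\eta))\lambda/L_p$.

For the last assertion, take $K=2^{\lceil\sqrt B\rceil}$ and let $B\to\infty$. An efficient algorithm then has a buffer of size $\mathrm{poly}(B)$ and makes $2^{O(\sqrt B)}$ queries. ∎

## 4 Streaming algorithms and analysis

### 4.1 Offers

Loops are discarded on arrival. Let $M$ be such that the largest singleton value lies in $[M/2,M]$. Then $M\le2\,\mathrm{OPT}$, and all marginal gains are at most $M/\lambda$. Put $\tau_0=\zeta\lambda M/B$ for a small constant $\zeta>0$, so that $B\tau_0\le2\zeta\lambda\,\mathrm{OPT}$. We first assume that $M$ is known and that expectations are computed exactly. Remark 1 removes both assumptions.

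The algorithms describe a random vector whose coins are tossed only at the end. An *offer* of an element $u$ consists of:

- a label $i$;
- a random vector $v$, its *context*, formed from active offers of elements offered earlier;
- an event, independent of $v$, on which the offer is *active*.

All offers of $u$ are made at a single arrival and have disjoint events. The element is then stored, and skipped in later passes. The *gain* of an offer is $\Pr[\text{active}]\cdot\mathbb E\,\Delta_{u,i}H(v)$. For a set $\mathcal S$ of offers, $g(\mathcal S)$ is their total gain and $a(\mathcal S)$ is the vector of the active ones.

To *measure* $u$ against $v$ is to compute $\max_i\mathbb E\,\Delta_{u,i}H(v)$. An offer that follows a measurement uses that context and the maximizing label.

Suppose that all contexts of offers in $\mathcal S$ are formed within $\mathcal S$, and let $D\subseteq\mathcal S$. Restore the active offers of $D$ to $a(\mathcal S\setminus D)$ in order of creation. Each is added to an extension of its context, so (1) gives
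$$\mathbb E\,H(a(\mathcal S))\le\mathbb E\,H(a(\mathcal S\setminus D))+g(D)/\lambda.\tag{4}$$

Let $A$ be the set of offered elements. After the last pass we run the greedy algorithm on $A$: it repeatedly adds the best element–label pair that preserves independence, until it has a basis of $A$. Call its output $w^G$.

**Lemma 4:** Let $\mathcal S$ be the set of all offers, and let $D\subseteq\mathcal S$. Assume the following.

(i) The vector of activation probabilities of $\mathcal S\setminus D$, indexed by elements, is dominated by a nonnegative combination of indicator vectors of independent sets, with total coefficient $\kappa$.

(ii) For each $u\notin A$ and each label $i$, some random vector $v\preceq a(\mathcal S)$ has $\mathbb E\,\Delta_{u,i}H(v)\le\omega(u)$.

Then
$$\lambda\,\mathrm{OPT}\le(\kappa+3)H(w^G)+g(D)+\sum_{u\in\mathrm{supp}(o)\setminus A}\omega(u).$$

*Proof.* For $u\in A$, let $s(u)$ be the first greedy step after which $u$ is spanned. Let $y(u)$ be the least greedy gain in steps $1,\dots,s(u)$. The element $u$ is a candidate in all these steps. By (1), $\Delta_{u,i}H(w)\le y(u)/\lambda$ whenever $w$ contains the first $s(u)-1$ greedy pairs.

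Order an independent set $I\subseteq A$ by $s(u)$. Its $j$-th element has $s(u)\ge j$, so its $y$-value is at most the $j$-th greedy gain. Hence $y(I)\le H(w^G)$.

Take any vector $w$, and let $w'$ be its restriction to $G\setminus A$. Write the greedy pairs into $w$ in order, overwriting labels where necessary. Then delete the elements of $A$ that are not in $w^G$. Each $u\in\mathrm{supp}(w)\cap A$ is overwritten or deleted once, at a cost of at most $y(u)/\lambda$. The other steps do not lower the value. The result is the union of $w'$ and $w^G$, whose value is at most $H(w')+H(w^G)/\lambda$ by (1). Therefore
$$\lambda H(w)\le\lambda H(w')+H(w^G)+y(\mathrm{supp}(w)\cap A).\tag{5}$$

Applying (5) to $o$ gives
$$\lambda\,\mathrm{OPT}\le\lambda H(o')+2H(w^G).$$
Applying it to $a(\mathcal S\setminus D)$, and using (i) and (4), gives
$$\lambda\,\mathbb E\,H(a(\mathcal S))\le(1+\kappa)H(w^G)+g(D).$$
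Finally, add the pairs of $o'$ to $a(\mathcal S)$. Monotonicity, (1) and (ii) give
$$\lambda H(o')\le\lambda\,\mathbb E\,H(a(\mathcal S))+\sum_{u\in\mathrm{supp}(o')}\omega(u).$$
Combining the three inequalities proves the lemma. ∎

Below, $V$ denotes the expected output value. Each algorithm includes $w^G$ among its candidates, so $V\ge H(w^G)$.

### 4.2 General matroids

Put $\tau_j=2^j\tau_0$ for $j\ge0$, and $c_t=\lceil20L_t\rceil$. Let $\gamma_t=c_t^{-2}$ for $t<p$, and $\gamma_p=1$.

**Algorithm 1** Streaming algorithm for a general matroid

1. Set $R_j\leftarrow\varnothing$ for all $j$.
2. For each pass $t=1,\dots,p$, set all $A_j\leftarrow\varnothing$ and open $c_t$ empty groups of offers, indexed by the residues modulo $c_t$. For each arriving $u$ that has not been offered:
   - (a) Measure $u$ against the active offers of each group $s$ of this pass, obtaining $\omega_s$.
   - (b) Let $j$ be the largest index with $\tau_j\le\min_s\omega_s$ and, if $t>1$, $u\in\mathrm{span}(R_j)$. Skip $u$ if there is none.
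   - (c) If $u\notin\mathrm{span}(A_j\cup R_{j+c_t})$, add $u$ to $A_j$ and offer it in group $s=j\bmod c_t$. The offer is active on a fresh coin of probability $\gamma_t\tau_j/\omega_s$.
3. At the end of each pass, simultaneously set $R_j\leftarrow R_{j+c_t}\cup\bigcup_{l\ge j}A_l$.
4. In each group, choose a maximal independent set greedily by decreasing level $j$. Toss the coins and keep its active offers. Return the best of these vectors and $w^G$.

**Theorem 2:** Suppose that $p\ge1$ and $L_p\ge1$. For every $k$, every matroid and every ε-A-α-WDR function, Algorithm 1 has ratio at least $\lambda/(120L_p)$. For fixed $\lambda$ and $p$, it can be implemented with buffer size $O(B\log^2(2B))$ and polynomially many queries.

*Proof.* Let $\Lambda_t=\sum_j\tau_j|A_j|$ and $\Phi_t=\sum_j\tau_j|R_j|$ at the end of pass $t$, with $\Phi_0=0$. Step 3 gives
$$\Phi_t\le2^{-c_t}\Phi_{t-1}+2\Lambda_t.\tag{6}$$

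*Elements never offered.* Let $\omega(u)$ be the least measurement of such an element so far. We claim that after each pass, $\omega(u)\ge\tau_j$ implies $u\in\mathrm{span}(R_j)$. Indeed, by induction, step 2(b) gives $u$ a level $l\ge j$. Since $u$ is not offered, it is spanned by $A_l$ and the old $R_{l+c_t}$. Both sets lie in the new $R_j$, because the sets $R_j$ are nested.

So at most $|R_j|$ elements of $\mathrm{supp}(o)\setminus A$ have $\omega(u)\ge\tau_j$. Since $\omega(u)\le\tau_0+\sum_{j:\tau_j\le\omega(u)}\tau_j$, we get
$$\sum_{u\in\mathrm{supp}(o)\setminus A}\omega(u)\le B\tau_0+\Phi_p.\tag{7}$$

*Value of a group.* An offer at level $j$ has gain $\gamma_t\tau_j$. Its context consists of all earlier active offers of its group $\mathcal G$. By telescoping, $\mathbb E\,H(a(\mathcal G))=g(\mathcal G)$.

For $t>1$, step 4 discards nothing. During that pass, $A_j$ is independent after contracting $R_{j+c_t}$, while all higher levels of its group lie in $\mathrm{span}(R_{j+c_t})$.

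For $t=1$, each $A_j$ is independent. By the exchange property, step 4 discards at most $\sum_{i\ge1}|A_{j+ic_1}|$ of its elements. The discarded offers of $\mathcal G$ thus have gain at most $g(\mathcal G)/(2^{c_1}-1)\le\lambda g(\mathcal G)/2$. By (4), the remainder has expected value at least $g(\mathcal G)/2$.

Taking the best group of pass $t$ gives $\Lambda_t\le2c_tV/\gamma_t$. The set $D$ of all discarded offers has $g(D)\le2c_1V/(2^{c_1}-1)\le V$.

*The ratio.* For $2\le t\le p$ we have
$$2^{c_t}\ge2^{20L_t}\ge5\,(21e^{L_t})^3\ge5c_{t-1}^3.$$
Induction in (6) gives $\Phi_t\le5c_t^3V$ for $t<p$, and then $\Phi_p\le(4c_p+1)V$.

Outside $D$, each group of pass $t$ is independent and has activation probabilities at most $\gamma_t$. So Lemma 4 applies with $\kappa=\sum_t\gamma_tc_t\le c_p+1$. Together with (7), it yields
$$\lambda\,\mathrm{OPT}\le(5c_p+6)V+B\tau_0\le111L_pV+2\zeta\lambda\,\mathrm{OPT}.$$
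Taking $\zeta$ small proves the ratio. The resource bounds are verified in Remark 1. ∎

### 4.3 Unit partition matroids

Here each part can choose its own residue class, so all thresholds can share one context. This gives the sharp constant.

Fix $0<\eta\le1/4$. Put $q=1+\eta$, $\tau_j=q^j\tau_0$ for $j\ge0$, and $c_t=\lceil(1+\eta)L_t/\ln q\rceil$. Let $\beta_t=\eta2^{t-p}$ for $t<p$, and $\beta_p=1-\eta$.

As part of the final coin tosses, each part independently draws at most one *cell* $(t,s)$, where $s$ is a residue modulo $c_t$. The cell $(t,s)$ has probability $\beta_t/c_t$. Below, "the $c$ largest thresholds" means all of them if fewer than $c$ exist.

**Algorithm 2** Streaming algorithm for a unit partition matroid

1. In pass $t$, let $u$ be an arriving element of part $b$ that has not been offered.
   - (a) Measure $u$ against the active offers of all other parts, obtaining $\omega$.
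   - (b) If $t=1$, the *eligible* thresholds are the $c_1$ largest that are at most $\omega$. If $t>1$, they are those among the $c_t$ largest strictly below $U_b$ that are at most $\omega$.
   - (c) *Use* each eligible $\tau_j$ that exceeds all thresholds used by $b$ at earlier arrivals of this pass. That is, make an offer of $u$, active if $b$ draws $(t,j\bmod c_t)$ and a fresh coin of probability $\tau_j/\omega$ succeeds.
2. At the end of the pass, set $U_b$ to $q$ times the largest threshold that $b$ used in it. If $b$ used none, set $U_b\leftarrow\tau_0$ for $t=1$, and $U_b\leftarrow\max\{\tau_0,q^{-c_t}U_b\}$ for $t>1$.
3. In every cell of every part, discard all offers except the last. Toss the coins. Return the better of the resulting vector and $w^G$.

**Theorem 3:** For every $\eta>0$ there is $C(\eta)$ such that the following holds whenever $p\ge1$ and $L_p\ge C(\eta)$. For every $k$, an efficient $p$-pass algorithm has ratio at least $(1-\eta)\lambda/L_p$ for ε-A-α-WDR functions on unit partition matroids.

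*Proof.* It suffices to prove the bound with $1-O(\eta)$ for Algorithm 2. Let $\Gamma$ be the total gain of all offers, and put $\varphi_t=1+\eta c_t/\beta_t$.

For large $L_p$ we have $L_{t-1}\ge2^{1/\eta}L_t$ for all $t\le p$, and hence $\varphi_t\le4\cdot2^{p-t}L_t/\eta\le L_t^{1+\eta}$. Since $q^{c_t}\ge L_{t-1}^{1+\eta}$, we may assume
$$q^{c_1}\ge\max\{\varphi_1,\ 1+2/(\eta\lambda)\},\qquad q^{c_t}\ge\max\{\varphi_{t-1},2\}\quad(t>1).\tag{8}$$

*Elements never offered.* After each pass, every such element of part $b$ has a measurement below $U_b$. Either $U_b$ is unchanged and the earlier measurement still applies, or a measurement of at least the new $U_b$ would have caused a threshold of at least $U_b$ to be used.

In a pass $t>1$, part $b$ uses every threshold from $\max\{\tau_0,q^{-c_t}U_b^{\rm old}\}$ up to $U_b^{\rm new}/q$. The same holds in pass one if $U_b^{\rm old}$ is read as $U_b^{\rm new}$: each of these thresholds is used at the first arrival whose measurement reaches it. These thresholds sum to at least
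$$(U_b^{\rm new}-q^{-c_t}U_b^{\rm old}-\tau_0)/\eta .$$
Using $\tau_j$ gains $\beta_t\tau_j/c_t$. Let $\Phi_t=\sum_bU_b$ after pass $t$, and put $\Phi_0=\Phi_1$. Then
$$\Phi_t\le q^{-c_t}\Phi_{t-1}+B\tau_0+(\varphi_t-1)\Gamma .$$
By (8) and induction, $\Phi_t\le\varphi_t\Gamma+2B\tau_0$.

*Value of the output.* Only cells of pass one receive several offers, and successive gains in a cell grow by a factor of at least $q^{c_1}$. By (8), the predecessors of an offer $e$ in its cell have total gain at most $\eta\lambda g(e)/2$. In particular, the discarded set $D$ has $g(D)\le\eta\lambda\Gamma/2$.

Suppose that $e=(u,i)$ is active. Let $v$ be its context, and let $v'$ consist of all earlier active offers. Then $v'$ is obtained from $v$ by adding active predecessors of $e$, whose contexts lie in $v$. By monotonicity,
$$\Delta_{u,i}H(v')\ge\Delta_{u,i}H(v)-\big(H(v')-H(v)\big).$$
By (1), the bracket is at most $1/\lambda$ times the sum of the marginal gains of these predecessors in their own contexts. So $e$ contributes at least $(1-\eta/2)g(e)$ in expectation to the value of all active offers.

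Summing over $e$ and removing $D$ by (4) gives $V\ge(1-\eta)\Gamma$.

*The ratio.* The active offers outside $D$ always form a feasible vector. So Lemma 4 applies with $\kappa=1$, and
$$\lambda\,\mathrm{OPT}\le4V+(1+\varphi_p)\Gamma+2B\tau_0 .$$
For $L_p\ge1/\eta$ we have $\varphi_p\le(1+O(\eta))L_p$. Taking $\zeta\le\eta$ proves the ratio. Efficiency follows from Remark 1. ∎

**Remark 1 (implementation).** To avoid knowing $M$, run the first pass for every power of two $M$ in parallel. A copy does nothing until a singleton value of at least $\zeta\lambda M/B$ arrives, so it can be started at that moment. It is deleted when a singleton value exceeds $M$. Thus $O(\log(B/(\zeta\lambda)))$ copies coexist. After the first pass, keep the one with the least $M$.

For fixed $\lambda,\eta,\zeta$, each copy has $O(\log(2B))$ thresholds up to $M/\lambda$. It stores at most $B$ elements per threshold and pass. This gives the buffer bound.

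Marginal gains lie in $[0,M/\lambda]$. By Hoeffding's inequality, polynomially many samples estimate all measurements within $\zeta\tau_0$, with probability at least $1-\zeta$. The samples are independent of the final coins. Every offered element has an estimate of at least $\tau_0$, so each gain changes by a factor in $[1-\zeta,1+\zeta]$. The last sum in Lemma 4 changes by at most $\zeta B\tau_0$. The ratios therefore lose only a factor $1-O(\zeta)$.

**Corollary 1:** Let $\lambda\le1/e$. An efficient algorithm with $\ln^*(1/\lambda)$ passes has ratio at least $\lambda/330$ on all matroids. For every fixed $\rho>0$, an efficient algorithm with ratio $\rho\lambda$ needs at least $\ln^*(1/\lambda)-O_\rho(1)$ passes.

*Proof.* For $p=\ln^*(1/\lambda)$ we have $1\le L_p<e$, and Theorem 2 applies. If $p\le\ln^*(1/\lambda)-j$, then $L_p\ge2^j$. Theorem 1 excludes ratio $\rho\lambda$ once $2^j>\max\{C(1),2/\rho\}$. ∎

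### 4.4 Unlimited queries

With an unlimited buffer, one pass followed by the greedy algorithm has ratio $\lambda/(1+\lambda)$. The limit on queries in Theorem 1 is also necessary.

**Theorem 4:** For every $k$, every matroid and every ε-A-α-WDR function, a deterministic one-pass algorithm has ratio at least $\lambda/12$. For fixed $\lambda$, it uses a buffer of size $O(B\log^2(2B))$ and $k\,2^{O(B\log(2B))}$ queries per element.

*Proof.* Use $\tau_j=2^j\tau_0$, and guess $M$ as in Remark 1. All offers are active with probability one. Let $a$ be their current vector. When $u$ arrives, compute
$$\omega(u)=\max_i\ \min_{v\preceq a}\Delta_{u,i}H(v).$$
If $\tau_j\le\omega(u)<\tau_{j+1}$ and $u\notin\mathrm{span}(A_j)$, add $u$ to $A_j$. Offer it with the maximizing label and the corresponding minimizing context.

Put $\Lambda=\sum_j\tau_j|A_j|$. The total gain is at most $2\Lambda$. At most $|A_j|$ elements of $\mathrm{supp}(o)\setminus A$ have level $j$, so the last sum in Lemma 4 is at most $2\Lambda+B\tau_0$. Apply that lemma with $D$ the set of all offers and $\kappa=0$:
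$$\lambda\,\mathrm{OPT}\le3H(w^G)+4\Lambda+B\tau_0 .$$

Now choose an independent subset of $A$ greedily by decreasing level. For every $j$ it has at least $|A_j|$ elements of level at least $j$. Its thresholds therefore sum to at least $\Lambda/2$. When its pairs are added in order of arrival, each gains at least $\omega(u)$, by the definition of $\omega$. So its value is at least $\Lambda/2$.

Returning the better of this vector and $w^G$ gives $(1-2\zeta)\lambda\,\mathrm{OPT}\le11V$. Take $\zeta\le1/24$. ∎

## 5 Conclusions

For ε-A-α-WDR functions with small $\lambda$, the $B$ scans of the greedy algorithm can be reduced to $\ln^*(1/\lambda)$ at the cost of a constant factor. For efficient algorithms in the element-store model, this number is optimal up to an additive constant. With fewer passes the best ratio is $\Theta(\lambda/L_p)$, once $L_p$ exceeds an absolute constant. On unit partition matroids the leading constant tends to one as $L_p\to\infty$.

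Three questions remain. The leading constant for general matroids is not determined here. Theorem 1 says nothing about $\lambda$ close to one. Our algorithms also do not cover the class of Ref. [1] in which only function values, rather than marginal gains, are approximated.
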